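# Materializing Datalog via Positive Plans: Near-Optimal Trigger Graphs and a Near-Quadratic Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Trigger graphs (TGs) are acyclic schedules of rule executions, designed to remove redundant work from the chase. We ask how much work such a schedule can save. Our yardstick is the class of *positive plans*: ground Horn programs, tailored to a database $U$ of $m$ facts, that materialize a fixed constant-free Datalog program $P$ on every subset of $U$.

If $P$ has a finite instance-independent TG, then one fixed TG of an equivalent program, filtered by a polynomial-time greedy procedure, is within a polylogarithmic factor of the smallest plan on *every* database. This holds even against recursive plans. If $P$ has no such TG, then for every $\varepsilon>0$ acyclic plans need size $m^{2-\varepsilon}$ in the worst case. The exponent is tight for guarded programs, on which the chase executes only $O(m)$ triggers. The two results characterize the Datalog programs with linear-size acyclic plans. We also show that the gap disappears when existential rules are allowed.

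## 1 Introduction

**Motivation.** A knowledge base is materialized by computing every fact that its rules derive from its data. The usual method, the chase, executes every *trigger*, that is, every match of a rule body. Many of these executions add nothing. Tsamoura, Carral, Malizia and Urbani [22] proposed to schedule the work by a *trigger graph*, an acyclic graph that says which rule to run on which intermediate results. They proved that a program has a finite TG valid for all databases exactly when it is bounded. They also gave procedures that remove nodes from TGs, and measured the gain by counting triggers.

**Problem.** These results do not say how far the savings can go. An optimizer may rewrite the program, add auxiliary predicates, partition the data, or treat every tuple differently. When a finite TG exists, can such a strategy use far fewer triggers than TGs do? When none exists, can a larger acyclic schedule, built for the data at hand, do the job cheaply?

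**Our approach.** We compare TGs with a class that contains all these strategies. A *positive plan* for a database $U$ is any ground Horn program, with arbitrary auxiliary atoms, that gives the right materialization on every subset of $U$. Some such requirement is needed, since a plan for $U$ alone could simply list the answers. Every instance-independent TG meets it, and so does the set of triggers that the chase executes on $U$.

**Contributions.** Let $P$ be a fixed constant-free Datalog program, and let $m=|U|$.

First, suppose that $P$ has a finite TG. We construct one finite TG $G^*$, for an equivalent program with auxiliary predicates, and a greedy procedure that deletes triggers from it. On every $U$, what remains is within a polylogarithmic factor of the smallest positive plan. In circuit terms, this determines the monotone complexity of the lineage of every fixed union of conjunctive queries, on every database, up to such a factor. The closest earlier bounds [15] concern worst-case databases and the tropical semiring.

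Second, suppose that $P$ has no finite TG. Then acyclic plans need size $m^{2-\varepsilon}$ in the worst case, whatever $P$ is. For some programs the output itself is quadratic. For all others, one output fact is already this expensive.

These results concern the size of plans without negation. They are not lower bounds for arbitrary algorithms, and computing our filter may take longer than running the chase once.

**Summary.** We prove the following for positive plans.

- (*Instance optimality*) For Datalog programs with a finite TG, a filtered TG is optimal on every database up to a polylogarithmic factor (Theorem 1).
- (*A gap*) Every other Datalog program needs acyclic plans of nearly quadratic worst-case size (Theorem 2).
- (*Classifications*) We obtain a dichotomy for guarded programs and characterize the Datalog programs with linear-size acyclic plans (Corollaries 2 and 3).
- (*A limit*) Some program with existential rules has no finite TG but has acyclic plans of size $O(m\log m)$ (Theorem 3).

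All proofs are in the appendix.

## 2 Motivating Example

**Example 1.** Consider the rule
$$r(X,Y)\wedge s(Y,Z)\wedge t(Z,W)\wedge u(W,X)\to Q.$$
Let $U$ have two disjoint parts. In the first, $X$ and $Z$ range over $k$ constants each, $Y$ and $W$ over one each, and all possible facts are present. In the second, the roles are swapped. Then $|U|=8k$, and the chase executes $2k^2$ triggers.

We can split the rule along $\{X,Z\}$ or along $\{Y,W\}$. Each split costs $\Omega(k^2)$ triggers on one part and $O(k)$ on the other. A TG that contains both splits, and keeps only the triggers of the cheaper one in each part, has $O(k)$ triggers. It is correct on every subset of $U$.

Theorem 1 says that such filtering captures, up to a polylogarithmic factor, everything that positive plans can do for a bounded program.

**Example 2.** The rules $a(X)\to A(X)$ and $A(X)\wedge e(X,Y)\to A(Y)$ have no finite TG. The chase executes at most $m$ triggers, in an order that it discovers from the data. An acyclic plan must fix one order that works after any deletions. Repeating all triggers $m$ times does so, at cost $O(m^2)$.

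Theorem 2 says that nearly this cost is unavoidable, here and for every other unbounded Datalog program.

## 3 Preliminaries

A *program* is a finite set of constant-free Datalog rules with nonempty bodies, in which every head variable occurs in the body. Existential rules appear only in Section 6.2. Extensional predicates have positive arity and do not occur in heads. A body may mix extensional and intensional atoms.

A *base instance* $B$ is a finite set of extensional facts. We write $\mathrm{adom}(B)$ for its constants, and use the same notation for a single fact. $P(B)$ is the set of intensional facts that $P$ derives from $B$. A *homomorphism* is any map on constants that sends facts to facts. If $h:B\to B'$ is one, then $h(P(B))\subseteq P(B')$.

$P$ is *bounded* if some fixed number of chase rounds derives $P(B)$ for every $B$. A TG is an acyclic graph whose nodes carry rules. Each node applies its rule to the facts of its parents, with one parent for each intensional body atom, and the nodes together produce $P(B)$. A *finite TG for $P$* is one that works for all $B$. It exists if and only if $P$ is bounded [22, Section 4]. The copy rules that [22] uses to avoid mixed bodies do not affect boundedness.

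If $P$ is bounded, each intensional predicate is equivalent to a union of conjunctive queries (UCQ), its *rewriting*. We take rewritings to be minimal: every disjunct is a core relative to its head, and none is contained in another. A *decomposition* of a disjunct is a tree decomposition in which some bag contains all head variables.

A program is *guarded* if every rule has an extensional body atom containing all its variables. The program is always fixed, and hidden constants may depend on it.

## 4 Plans

**Definition 1.** A *plan* $\Pi$ over a base instance $U$ is a finite set of propositional Horn rules with nonempty bodies. Its atoms are facts of $U$, which do not occur in heads, intensional facts over $\mathrm{adom}(U)$, and any auxiliary atoms.

- $\Pi$ is *correct* for $P$ if, for every $B\subseteq U$, the intensional facts that it derives from $B$ are exactly $P(B)$.
- Its *size* $|\Pi|$ is the total number of body atoms.
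- It is *acyclic* if the graph with edges from body atoms to heads is acyclic.

Let $\mathrm{opt}_P(U)$ be the least size of a correct plan over $U$, acyclic or not. Let $\mathrm{ac}_P(m)$ be the maximum, over all $U$ with at most $m$ facts, of the least size of a correct acyclic plan.

A TG that works for all subsets of $U$ gives a correct acyclic plan. It has an auxiliary atom for each node and each fact of that node, and its size is linear in the number of triggers on $U$. The triggers that the chase executes on $U$, for any program equivalent to $P$, also form a correct plan, in general a cyclic one. Up to constant factors, acyclic plans are monotone Boolean circuits.

In lower bounds we first split the rules so that each body has at most two atoms. The *steps* of a plan are then its rules, together with the facts of $U$ that occur in it. Such a fact is a step without premises. There are at most $2|\Pi|$ steps and at most $2|\Pi|$ atoms.

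Both of our main proofs use a form of the method of approximations [20, 2]. It shows that each atom can be treated as a statement about few constants.

Fix a finite nonempty set $\Lambda$, a base instance $N$ over $\Lambda$, and an integer $w$ that is at least the largest arity. A *labelling* is a partial map from $\mathrm{adom}(U)$ to $\Lambda$, defined on at most $w$ constants. For a total map $y:\mathrm{adom}(U)\to\Lambda$, let $U_y=\{e\in U: y(e)\in N\}$.

**Lemma 1.** *Let $\Pi$ be a plan over $U$, with $|U|=m\ge2$. Each atom $a$ can be given a set $J_a$ of $O(\log^w(|\Pi|+m))$ constants and a set $\mathcal D_a$ of labellings so that, for every labelling $\sigma$:*

1. *$\sigma\in\mathcal D_a$ if and only if $\sigma|_{J_a}\in\mathcal D_a$.*
2. *If $\sigma$ maps an atom $e\in U$ to a fact of $N$, then $\sigma\in\mathcal D_e$.*
3. *If $\sigma\in\mathcal D_b$ for all body atoms $b$ of a rule with head $a$, then $\sigma\in\mathcal D_a$.*
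4. *If $\sigma\in\mathcal D_a$, then $\Pi$ derives $a$ from $U_y$ for some total $y$ extending $\sigma$.*

*The hidden constant depends only on $|\Lambda|$, $w$ and the schema.*

The *support* $K_\theta$ of a step $\theta$ is the union of the sets $J_a$ over its premises and its conclusion. If the conclusion is a fact, we add its constants.

## 5 Optimizing TGs for Bounded Programs

Let $P$ be bounded. Let $w$ bound all arities and the number of variables in each disjunct of the rewritings.

### 5.1 Filtering triggers

Call a decomposition *reduced* if no bag is contained in another. Each disjunct $q$ has finitely many reduced decompositions, and we turn each into a tree of rules.

Root the decomposition at a bag containing the head variables. Assign every atom of $q$ to one bag containing its variables, and discard subtrees without atoms. Give each non-root node a fresh predicate. Its arguments are the variables that occur both in an atom of the node's subtree and in the head or an atom outside that subtree. The rule of a node derives its fresh atom from its assigned atoms and the fresh atoms of its children. At the root, the rule derives the head of $q$.

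These rules form a nonrecursive program $P^*$ that agrees with $P$ on the predicates of $P$. The trees form a finite TG $G^*$ for $P^*$. Each rule uses only variables from its own bag.

**Definition 2.** A *filter* is a family $\mathcal F$ of sets of at most $w$ constants, closed under subsets. The plan $G^*[\mathcal F]$ consists of the ground instances of rules of $P^*$ whose set of constants is in $\mathcal F$ and whose extensional atoms are in $U$.

**Definition 3.** A *demand* of $U$ is a pair $(M,f)$, where $M\subseteq U$ and $f$ are the images of the body and head of a disjunct under a match in $U$. A filter $\mathcal F$ *covers* $(M,f)$ if some disjunct has a match $h$ in $M$ that sends its head to $f$, and a decomposition with $h(X)\in\mathcal F$ for all bags $X$. A *cover* of $U$ is a filter that covers all demands.

**Lemma 2.** *If $\mathcal F$ is a cover of $U$, then $G^*[\mathcal F]$ is a correct acyclic plan of size $O(|\mathcal F|)$.*

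> **Algorithm 1** $\mathsf{greedyFilter}(P,U)$
> 1. $\mathcal F:=\emptyset$
> 2. **for each** demand $(M,f)$ of $U$ **do**
> 3.   **if** $\mathcal F$ does not cover $(M,f)$ **then** add all subsets of $\mathrm{adom}(M)$ to $\mathcal F$
> 4. **return** $\mathcal F$

**Lemma 3.** *Algorithm 1 runs in polynomial time and returns a cover at most $2^w$ times larger than the smallest one.*

### 5.2 Optimality

Every correct plan, however it was built, yields a cover of about the same size.

**Lemma 4.** *Every $U$ with $m\ge2$ facts has a cover with $O(\mathrm{opt}_P(U)\log^{w^2}m)$ members.*

The cover consists of the small subsets of the supports of an optimal plan. If it missed a demand, we could build a finite instance that the plan cannot tell apart from that demand, but in which the demanded fact is false.

**Theorem 1.** *Let $P$ be a Datalog program with a finite TG. For every base instance $U$ with $m\ge2$ facts, Algorithm 1 computes in polynomial time a filter $\mathcal F$ such that $G^*[\mathcal F]$ is a correct acyclic plan of size*
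$$O(\log^{w^2}m)\cdot\mathrm{opt}_P(U).$$

Every constant-free UCQ is a bounded program, so the theorem applies to all of them, including those with self-joins and free variables. It also relates Boolean circuits to semiring circuits.

**Corollary 1.** *Let $q$ be a Boolean conjunctive query without constants or self-joins that holds in $U$. Over every commutative semiring with idempotent addition, the provenance of $q$ on $U$ has a circuit at most $O(\log^{w^2}m)$ times larger than the smallest monotone Boolean circuit for its lineage.*

Hence lower bounds for tropical circuits computing such queries, as in [15], also hold for monotone Boolean circuits, up to this factor.

## 6 Programs without a Finite TG

### 6.1 The gap

Call $P$ *local* if, for every $B$, any two distinct constants that occur together in a fact of $P(B)$ also occur together in a fact of $B$. Monadic and guarded programs are local.

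**Theorem 2.** *Let $P$ be a Datalog program without a finite TG. For every $\varepsilon>0$ and all sufficiently large $m$,*
$$\mathrm{ac}_P(m)\ge m^{2-\varepsilon}.$$
*If $P$ is local, the bound holds even for acyclic plans that need to be correct on only one output fact.*

A program that is not local has outputs of quadratic size. For local programs, we show that unboundedness always comes from a repeatable piece of data that behaves like an edge of a graph.

Fix a fact $f$, a finite set $Z\supseteq\mathrm{adom}(f)$, and a length $k$. A *segment* is a base instance with a left and a right *port*. These are disjoint $k$-tuples of distinct constants outside $Z$. A *prefix* has only a right port, and a *suffix* only a left one.

The concatenation $EE'$ identifies the right port of $E$ with the left port of $E'$, and keeps all other constants outside $Z$ apart. The union $E\sqcup E'$ keeps all constants outside $Z$ apart. We write $E\equiv E'$ if replacing $E$ by $E'$ never changes whether $f$ is derived, whenever the rest of the instance meets them only in $Z$ and the ports.

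**Lemma 5.** *If $P$ is local and unbounded, then there are $f$, $Z$, a prefix $\alpha$, a segment $E$ and a suffix $\beta$ such that, for all $j\ge1$,*
$$E^j\equiv E,\qquad f\in P(\alpha E^j\beta),\qquad f\notin P(\alpha E^j\sqcup E^j\beta).$$

Let $H$ be a loop-free digraph with a vertex $s$ of in-degree zero, another vertex $t$ of out-degree zero, and a path from $s$ to $t$. View its edges as facts, and let $|H|$ be their number. A plan over $H$ *separates* $H$ if both of the following hold:

- It derives $\mathit{Goal}(s,t)$ from every edge set containing a directed path from $s$ to $t$.
- It does not derive $\mathit{Goal}(s,t)$ from any edge set in which $s$ and $t$ are disconnected, ignoring directions.

**Lemma 6.** *Let $P$ be local and unbounded, and let $f$ be as in Lemma 5. For every such $H$ there is a base instance $U$ of size $O(|H|)$ with the following property. Every acyclic plan $\Pi$ over $U$ that is correct on $f$ yields an acyclic plan of size $|\Pi|+O(|H|)$ that separates $H$.*

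**Lemma 7.** *For every $L\ge2$ and all sufficiently large $d$, there is such a digraph $H$ with $O_L(d^{L+1})$ edges for which every acyclic separating plan has size greater than $d^{2L-2}$.*

Theorem 2 follows by taking $L$ large. For guarded programs its exponent is exact.

**Corollary 2.** *Let $P$ be guarded, so that the chase executes $O(m)$ triggers. If $P$ has a finite TG, then $\mathrm{ac}_P(m)=O(m)$. Otherwise $m^{2-o(1)}\le\mathrm{ac}_P(m)\le O(m^2)$.*

Together, our two theorems identify the programs that can be planned with constant work per input fact.

**Corollary 3.** *Let $P$ be a Datalog program whose extensional predicates have arity at most $a$. Then $\mathrm{ac}_P(m)=O(m)$ if and only if $P$ has a finite TG and every disjunct of its rewritings is $\alpha$-acyclic and has an atom containing all head variables. Otherwise $\mathrm{ac}_P(m)\ge m^{1+1/a-o(1)}$.*

### 6.2 Existential rules

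For programs with existential rules, let the output facts of a plan contain nulls. Following the definition of TGs in [22], call a plan correct if, for every $B\subseteq U$, the instance $B$ together with the derived output entails the same Boolean conjunctive queries as $(P,B)$. Theorem 2 does not extend to this setting.

**Theorem 3.** *Some program with existential rules has no finite TG, but has a correct acyclic plan of size $O(m\log m)$ over every $U$ with $m\ge2$ facts.*

The program builds a counter from nulls. Either the counter stays logarithmic in the size of the data, or the whole model collapses onto one null.

## 7 Related Work

The minimization procedures of [22] remove nodes from TGs of a given program. We count triggers and allow arbitrary positive plans as competitors.

Using several decompositions on different parts of the data is the idea behind submodular width [19] and PANDA [1]. Fan, Koutris and Zhao [15] prove tight worst-case bounds for tropical circuits computing conjunctive queries. Zhao et al. [23] bound the size of groundings over semirings. Theorem 1 concerns the Boolean case, where a circuit may reuse facts and exploit absorption, and it holds for each database separately.

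Acyclic provenance circuits for Datalog are due to Deutch et al. [11], and cyclic ones are studied by Amarilli et al. [3]. Fan, Koutris and Roy [14] prove dichotomies for circuit depth and formula size in fragments such as chain programs. Theorem 2 concerns circuit size and covers all Datalog programs. Eppstein [12] shows that fixed sequences of edge relaxations need $\Omega(mn/\log n)$ steps on some graphs with $n$ vertices and $m$ edges. His use of a random path against a fixed order is a model for Lemma 7, where plans may also build shortcuts and arbitrary auxiliary atoms.

Our tools have established sources. Lemma 1 adapts the sunflower approximations of Razborov [20] and Alon and Boppana [2]. Extracting narrow derivations from monotone circuits is the theme of lifting theorems [16, 10]. Those theorems first compose the problem with a gadget, whereas Lemma 4 leaves the database unchanged. Its proof uses a winning strategy in a pebble game [17, 7], made finite by finite controllability [21, 5]. Lemma 5 is a pumping argument in the tradition of [8, 9]. Amarilli and Ceylan [4] also obtain hardness from unboundedness by iterating and cutting a part of a model, for probabilistic evaluation on graphs.

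## 8 Conclusion

For Datalog, the existence of a finite TG governs what positive plans can achieve. If one exists, deleting triggers from a fixed TG is nearly optimal on every database. If none exists, acyclic plans have nearly quadratic size in the worst case.

Two questions remain open. One is whether a near-optimal filter can be found in time close to the input size plus its own size. The other is whether unbounded programs also admit a description of near-optimal plans database by database.

## Appendix A: Proofs for Results in Section 4

We use the sunflower lemma [13]: among more than $w!\,k^w$ distinct sets of size at most $w$, there are $k$ whose pairwise intersections are all equal.

**Proof of Lemma 1.** Let $\lambda=|\Lambda|$ and $n=|\mathrm{adom}(U)|=O(m)$. Let $r\ge2$ be an integer to be chosen. Start with empty sets $\mathcal D_a$ and close them under four operations.

- (i) For $e\in U$, add to $\mathcal D_e$ every labelling that maps $e$ to a fact of $N$.
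- (ii) Add to $\mathcal D_a$ every labelling that extends a member of $\mathcal D_a$.
- (iii) For a rule with head $a$, add to $\mathcal D_a$ every labelling that lies in $\mathcal D_b$ for all its body atoms $b$.
- (iv) Add $\tau$ to $\mathcal D_a$ if $r$ members of $\mathcal D_a$ extend $\tau$ and their domains pairwise intersect exactly in $\mathrm{dom}(\tau)$.

Let $J_a$ be the union of the domains of the minimal members of $\mathcal D_a$. Properties 1–3 are immediate.

Suppose that the minimal members have more than $w!\,(r\lambda^w)^w$ distinct domains. Then $r\lambda^w$ of these domains form a sunflower. Choose a minimal member on each. Some $r$ of them agree on the common intersection, so their common restriction is in $\mathcal D_a$ by (iv). At least one of them extends it properly, contradicting minimality. Hence $|J_a|=O(r^w)$.

For property 4, fix a run of the closure in which each pair $(a,\tau)$ is added at most once. Choose a total map $y$ uniformly at random. Call $y$ *bad* if, for some use of (iv) in the run, it extends $\tau$ but none of the $r$ members used. Given that $y$ extends $\tau$, it extends these members independently, each with probability at least $\lambda^{-w}$. Therefore
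$$\Pr[y\text{ is bad}]\le 2|\Pi|\,(\lambda n+1)^w\exp(-r\lambda^{-w}).$$
This is less than $\lambda^{-w}$ for a suitable $r=O(\log(|\Pi|+m))$. So every labelling has a total extension $y$ that is not bad. For such a $y$, induction along the run shows that $a$ is derived from $U_y$ whenever $y$ extends a member of $\mathcal D_a$. ∎

## Appendix B: Proofs for Results in Section 5

**Proof of Lemma 2.** Each set in $\mathcal F$ accounts for $O(1)$ ground rules, and $P^*$ is nonrecursive. Every derivation of a fact of $P$ in $G^*[\mathcal F]$ assembles into a match of a disjunct, so the plan is sound.

If $f\in P(B)$ and $B\subseteq U$, there is a demand $(M,f)$ with $M\subseteq B$. Take a match and a decomposition that cover it. By contracting bags into neighbours that contain them, we may assume the decomposition is reduced. The match instantiates every rule of the corresponding tree within a member of $\mathcal F$. So $f$ is derived. ∎

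**Proof of Lemma 3.** There are $O(m^w)$ demands, and each is tested with $O(1)$ lookups. Once line 3 has added its sets, the demand is covered by a decomposition with one bag.

Let $\mathcal F^\circ$ be any cover. It covers $(M,f)$ using only subsets of $\mathrm{adom}(M)$. If the current $\mathcal F$ does not cover $(M,f)$, one of these subsets is missing from $\mathcal F$. So each addition inserts at most $2^w$ sets, including a new member of $\mathcal F^\circ$. ∎

For Lemma 4 we use finite controllability [5]: *if a sentence of the guarded fragment has a model in which a Boolean UCQ is false, then it has a finite such model.*

**Claim.** *Let $M$ have at most $w$ constants, and let $f\in P(M)$. Let $\mathcal G$ be a filter on $\mathrm{adom}(M)$ that contains $S_0=\mathrm{adom}(f)$ and does not cover $(M,f)$. Then there are a base instance $N$ over a finite set $\Lambda$, and sets $\Sigma_S$ of maps $S\to\Lambda$ for $S\in\mathcal G$, such that:*

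- *(a) Every $\sigma\in\Sigma_S$ maps the facts of $M$ with constants in $S$ to facts of $N$.*
- *(b) For all $S,S'\in\mathcal G$, every $\sigma\in\Sigma_S$ agrees on $S\cap S'$ with some member of $\Sigma_{S'}$.*
- *(c) Some $\sigma_0\in\Sigma_{S_0}$ satisfies $\sigma_0(f)\notin P(N)$.*

*Proof.* Take a variable $x_c$ for each constant $c$ of $M$, a predicate $C_S$ for each $S\in\mathcal G$, and a predicate $\mathit{Root}$. Nullary atoms over these new predicates are read as true. Let $\varphi$ be the guarded sentence stating:

- $\exists\bar x_{S_0}\,\mathit{Root}(\bar x_{S_0})$, and $\mathit{Root}(\bar x_{S_0})\to C_{S_0}(\bar x_{S_0})$;
- $C_S(\bar x_S)\to\exists\bar x_{S'\setminus S}\,C_{S'}(\bar x_{S'})$, for all $S,S'\in\mathcal G$;
- $C_S(\bar x_S)\to e[\bar x]$, for each $e\in M$ with $\mathrm{adom}(e)\subseteq S$.

Here $e[\bar x]$ is $e$ with each $c$ replaced by $x_c$. Let $\psi$ be the Boolean UCQ stating that some $\mathit{Root}$-tuple satisfies the rewriting of $f[\bar x]$.

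Build a tree-shaped model of $\varphi$. Start from one $\mathit{Root}$-tuple of distinct elements, forming a node of type $S_0$. Give every node of type $S$ a child of each type $S'$, which shares the elements indexed by $S\cap S'$ and has fresh elements otherwise. Add only the facts that $\varphi$ requires. The nodes form a tree decomposition of the model. Sending each element to its index maps the extensional facts to $M$, and each node onto a member of $\mathcal G$.

If $\psi$ had a match in this model, the preimages of the nodes would give a decomposition of the matched disjunct. Then $\mathcal G$ would cover $(M,f)$. So $\varphi\wedge\neg\psi$ has a model, and hence a finite one. Let $\Lambda$ be its domain, $N$ its extensional facts, and $\Sigma_S$ its relation $C_S$. A $\mathit{Root}$-tuple gives $\sigma_0$. ∎

**Proof of Lemma 4.** Up to renaming, only finitely many triples $(M,f,\mathcal G)$ satisfy the hypothesis of the Claim. Fix one instance $N$ for each. This finite list depends only on $P$.

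Let $\Pi$ be an optimal plan. By Lemma 2, applied to the filter of all sets of at most $w$ constants, $|\Pi|=O(m^w)$. Apply Lemma 1 to $\Pi$ once for each $N$ on the list. Let $\mathcal F$ consist of all subsets of size at most $w$ of all the resulting supports. Each support has $O(\log^w m)$ elements, so $|\mathcal F|=O(|\Pi|\log^{w^2}m)$.

Suppose that $\mathcal F$ does not cover a demand $(M,f)$. Let $V=\mathrm{adom}(M)$, and let $\mathcal G$ be the family of members of $\mathcal F$ contained in $V$. Some step has conclusion $f$, so $\mathrm{adom}(f)\in\mathcal G$. Take the corresponding $N$ and $\Sigma_S$ from the Claim, and the sets $J_a,\mathcal D_a,K_\theta$ obtained for this $N$. Since $|V|\le w$, every subset of $K_\theta\cap V$ lies in $\mathcal G$.

We show by induction on derivations that every atom $a$ of $\Pi$ derived from $M$ satisfies
$$\Sigma_{J_a\cap V}\subseteq\mathcal D_a. \tag{1}$$
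Let the step $\theta$ derive $a$, and let $\sigma\in\Sigma_{J_a\cap V}$. By (b), $\sigma$ extends to some $\sigma'\in\Sigma_{K_\theta\cap V}$.

- If $a$ is a fact of $M$, then $\sigma'\in\mathcal D_a$ by (a) and property 2.
- Otherwise, for each premise $b$, the restriction of $\sigma'$ to $J_b\cap V$ lies in $\Sigma_{J_b\cap V}$ by (b). By induction and property 1, $\sigma'\in\mathcal D_b$. Property 3 then gives $\sigma'\in\mathcal D_a$.

In both cases $\sigma=\sigma'|_{J_a}\in\mathcal D_a$, proving (1).

The plan derives $f$ from $M$ by some step $\theta$. Extend $\sigma_0$ to $\sigma'\in\Sigma_{K_\theta\cap V}$. By (b), (1) and property 1, $\sigma'\in\mathcal D_f$. By property 4 and correctness of $\Pi$, we have $f\in P(U_y)$ for some $y$ extending $\sigma'$. But $y$ is a homomorphism from $U_y$ to $N$, so $\sigma_0(f)=y(f)\in P(N)$. This contradicts (c). ∎

**Proof of Theorem 1.** Combine Lemmas 2, 3 and 4. ∎

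**Proof of Corollary 1.** A monotone circuit gives a plan of proportional size. Read the plan of Theorem 1 as a semiring circuit, multiplying within bodies and adding over rules with the same head. Each derivation tree contributes the product of the facts of one match.

Since $q$ has no self-joins, the image of a match contains no other match. So covering its demand makes that very match contribute at least once. Idempotent addition removes repetitions. ∎

## Appendix C: Proofs for Results in Section 6

Let $\kappa$ bound all arities and the number of variables in each rule of $P$.

**Proof of Lemma 5.**

*Large minimal instances.* Take a fact that is first derived from some $B$ in round $i$, and a proof tree for it. Give each rule application fresh copies of its constants, except that the constants of its head are shared with its parent. This yields an instance with a tree decomposition whose bags have size at most $\kappa$. The instance derives a copy $f$ of the fact and maps homomorphically to $B$.

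Let $A$ be a minimal subset of this instance with $f\in P(A)$. The homomorphism shows that $A$ needs at least $i$ rounds to derive $f$. Since $P$ is unbounded, $A$ can be arbitrarily large.

*A long chain.* Make the decomposition binary, with the facts of $A$ in bijection with its leaves. Some root-to-leaf path has at least $\log_2|A|$ branching nodes. The subtrees leaving this path, and its last leaf, partition $A$ into nonempty parts $A_0,\dots,A_n$.

Let $X_i$ consist of $\mathrm{adom}(f)$ and the constants shared by $A_0\cup\dots\cup A_{i-1}$ and $A_i\cup\dots\cup A_n$. Then $|X_i|\le2\kappa$. By the sunflower lemma and pigeonhole, an arbitrarily long subsequence of the $X_i$ has equal sizes and all pairwise intersections equal to one set $Z$.

Merge parts so that only these $X_i$ remain, and order each $X_i\setminus Z$ as a port. For $i<j$, the set $E_{ij}=A_i\cup\dots\cup A_{j-1}$ is then a segment, and $E_{ij}E_{jk}=E_{ik}$.

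*The relation $\equiv$ has boundedly many classes.* Let $E$ and $C$ meet only in the set $Y$ consisting of $Z$ and the ports. By locality, every fact of $P(E\cup C)$ has all its constants in $\mathrm{adom}(E)\cup Y$, or all in $\mathrm{adom}(C)\cup Y$. Hence $f\notin P(E\cup C)$ if and only if there are sets $I,I'$ of intensional facts over these two domains such that $(E\cup I)\cup(C\cup I')$ satisfies $P$ and omits $f$.

The last condition is a first-order sentence with names for $Y$, of quantifier rank at most $\kappa$. For two structures sharing only named elements, the rank-$\kappa$ type of the union is determined by their rank-$\kappa$ types. This is the standard composition of Ehrenfeucht–Fraïssé strategies [18]. So the class of $E$ is determined by the set of rank-$\kappa$ types of the structures $E\cup I$. The number of such sets is bounded in terms of $P$.

*Pumping.* By Ramsey's theorem there are four indices such that the six segments between them are all equivalent. Write $A=\alpha E_1E_2E_3\beta$ accordingly, and put $E=E_1$. Then $EE\equiv E_1E_2\equiv E$, so $E^j\equiv E$ for all $j\ge1$. Replacing $E_1E_2E_3$ by $E^j$ gives $f\in P(\alpha E^j\beta)$.

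The instance $\alpha E_1\sqcup E_3\beta$ is the proper subset $A\setminus E_2$ of $A$, so it does not derive $f$. Replacing both $E_1$ and $E_3$ by $E^j$ gives the last assertion. ∎

**Proof of Lemma 6.** Consider a loop-free digraph $\Gamma$ in which some sources are marked $\alpha$ and some sinks are marked $\beta$. Define an instance $B(\Gamma)$ as follows. Give each vertex a fresh port. Put a copy of $E$ on each edge, and a copy of $\alpha$ or $\beta$ on each marked vertex. All copies share $Z$.

For an edge set $X\subseteq H$, let $\Gamma_X$ replace each edge of $X$ by a directed path of length $\kappa+1$. Mark $s$ with $\alpha$ and $t$ with $\beta$. Put $U=B(\Gamma_H)$, so that $|U|=O(|H|)$ and $B(\Gamma_X)\subseteq U$.

Extend $\Pi$ by rules that derive, from each edge of $H$, the facts on its path and the facts of $\alpha$ and $\beta$. Add the rule $f\to\mathit{Goal}(s,t)$. This adds size $O(|H|)$ and preserves acyclicity. On a nonempty $X$, the new plan derives the goal exactly when $f\in P(B(\Gamma_X))$. On the empty set it derives nothing.

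If $X$ contains a directed path from $s$ to $t$, then $B(\Gamma_X)$ contains some $\alpha E^j\beta$, so $f$ is derived. Now suppose that $s$ and $t$ are disconnected in $X$ and, for a contradiction, that $f\in P(B(\Gamma_X))$.

*Passing to a forest.* Let $\tilde\Gamma$ be the universal cover of the undirected multigraph underlying $\Gamma_X$, taken componentwise, with directions and marks lifted. Locate each constant outside $Z$ at its vertex, or at the midpoint of its edge. Two such constants in a common base fact are at distance at most 1. By locality, the same holds for derived facts.

A *lift* of such a fact fixes $Z$ and replaces the other constants by lifts that are pairwise at distance at most 1. Since $\Gamma_X$ has girth at least $2\kappa+2$, each lift of one of these constants extends to exactly one lift of the fact.

We claim that every lift of a base or derived fact of $B(\Gamma_X)$ is present in, or derived from, $B(\tilde\Gamma)$. For base facts, lift the copy of $E$, $\alpha$ or $\beta$ that contains the fact. For a derived fact, take a trigger deriving it from earlier facts. Join two of its constants outside $Z$ if they occur together in a body fact or in the head.

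Each resulting component lies within distance $\kappa-1$ of any of its members. Balls of radius $\kappa$ are trees, so we can lift each component as a whole. For the component of the head, if there is one, choose the lift that agrees with the prescribed one. This sends every body fact to one of its lifts, and the claim follows by induction.

All constants of $f$ are in $Z$. Hence $f\in P(B(\Gamma'))$ for some finite subforest $\Gamma'$ of $\tilde\Gamma$. No tree of $\Gamma'$ has both kinds of marks.

*Folding the forest.* In a tree without $\beta$-marks, let $h(p)$ be the length of a longest directed path ending at $p$. Replace the copy of $E$ on each edge $(p,p')$ by $E^{h(p')-h(p)}$. This preserves the derivation of $f$, because $E^j\equiv E$. All $\alpha$-marks have height zero, so the resulting part maps homomorphically to $\alpha E^j$ for large $j$, fixing $Z$.

Treat the other trees symmetrically, using longest paths that start at $p$, and map them to $E^j\beta$. We obtain $f\in P(\alpha E^j\sqcup E^j\beta)$, contradicting Lemma 5. ∎

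**Proof of Lemma 7.** Put
$$n=d^L,\qquad \ell=n/d,\qquad \mu=L(2L+1),\qquad w=\mu+1.$$
Hidden constants in this proof depend only on $L$.

*The graph.* Besides $s$ and $t$, the vertices of $H$ are the pairs $(v,j)$ with $v\in[d]^L$ and $j\in[\mu]$. There is an edge between distinct vertices $(v,j)\to(v',j')$ if the last $L-1$ letters of $v$ are the first $L-1$ letters of $v'$. There are also edges from $s$ to all pairs and from all pairs to $t$. So $|H|=O(d^{L+1})$.

Suppose that an acyclic plan of size at most $n^2/d^2$ separates $H$. It has $S\le2n^2/d^2$ steps. Order them so that each step follows all steps that conclude one of its premises.

Apply Lemma 1 with $\Lambda=\{0,1\}$ and with $N$ consisting of a loop at each of the two elements. Then $H_y$ consists of the edges whose ends have equal labels. Let $J=O(\log^w d)$ bound the sizes of all supports, with $J\ge1$. Let $\bar K_\theta$ be the set of words $v$ such that some $(v,j)$ lies in $K_\theta$.

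*A random path.* Choose letters $z_1,\dots,z_{\ell+L-1}\in[d]$ independently and uniformly, and let $v_i=z_i\cdots z_{i+L-1}$. Call positions *scattered* if they are pairwise at distance at least $L$. The words at scattered positions are independent and uniform.

Any $\mu$ positions include $2L+1$ scattered ones. So a fixed set of at most $J$ words is visited at least $\mu$ times with probability at most $(\ell J/n)^{2L+1}=(J/d)^{2L+1}$. Apply this to every $\bar K_\theta$ and every singleton, which makes $O(d^{2L})$ sets. With probability $1-o(1)$, each is visited fewer than $\mu$ times. Call such an outcome *good*.

For a good outcome, let $p_i=(v_i,j)$ when $i$ is the $j$-th occurrence of its word. Let $p_0=s$ and $p_{\ell+1}=t$. This is a simple path in $H$. Its vertex set $V$ meets every support in at most $w$ vertices. We identify these vertices with their positions $0,\dots,\ell+1$.

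*Chords.* Start with the *chords* $\{i,i+1\}$, and process the steps in order. At step $\theta$, repeat the following as long as possible: if $a,b,u\in K_\theta\cap V$ are distinct, $\{a,b\}$ and $\{b,u\}$ are chords, and $\{a,u\}$ is not, add $\{a,u\}$. Afterwards the chords inside $K_\theta\cap V$ form disjoint cliques. A labelling *respects* the chords if it gives equal values to the ends of every chord in its domain.

We claim the following invariant. If $\theta$ derives the atom $c$ from the edges of the path, then every labelling of $J_c\cap V$ that respects the chords after step $\theta$ lies in $\mathcal D_c$.

To prove it, extend such a labelling to a labelling $\sigma'$ of $K_\theta\cap V$ that is constant on each clique. If $c$ is an edge of the path, property 2 gives $\sigma'\in\mathcal D_c$. Otherwise each premise $b$ was derived by an earlier step, when there were no more chords than now. Induction and property 1 give $\sigma'\in\mathcal D_b$, and property 3 gives $\sigma'\in\mathcal D_c$. Restricting to $J_c$ proves the invariant.

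Some step $\theta$ derives $\mathit{Goal}(s,t)$ from the path, and $s,t\in K_\theta$. If $s$ and $t$ were in different cliques after this step, some labelling of $K_\theta\cap V$ would respect the chords and give them different values. By the invariant and properties 1 and 4, the goal would be derived from some $H_y$ with $y(s)\ne y(t)$. This contradicts separation. So $\{0,\ell+1\}$ eventually becomes a chord.

*Charging the positions.* Fix a power of two $\rho\ge2L$. A chord $\{i,j\}$ with $i<j$ is *long* if $j-i\ge\rho$, and it *spans* $x$ if $i\le x<j$.

For each $x\in\{0,\dots,\ell\}$, consider the first long chord that spans $x$, and let $\theta(x)$ be the step that adds it. It is formed from two earlier chords. One of them spans $x$ and is therefore not long. Call that one $\{b,u\}$ and the other $\{a,b\}$. Then $|u-x|<\rho$ and $|u-b|<\rho$. Let $D\ge\rho$ be the power of two with $D\le|a-u|<2D$.

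For each such $D$, partition $\{1,\dots,\ell\}$ into blocks of $D/4$ consecutive positions, the last possibly shorter. Charge $x$ to the triple formed by $D$, the block $I$ containing $u$, and the sign of $a-u$. At most $2\rho$ values of $x$ have $u\in\{0,\ell+1\}$ and remain uncharged.

Let $x$ and $x'$ be charged to the same triple, with $a<u$, $a'<u'$ and $u'\ge u+2\rho$. Then $D>8\rho$, and
$$a'\le u'-D<u-\rho<x<u+\rho\le u'-\rho<b'.$$
So $\{a',b'\}$ spans $x$. Its length exceeds $D-\rho$, so it is long. It existed before the chord chosen for $x'$, and hence $\theta(x)\le\theta(x')$. For the other sign, the same argument gives the reverse monotonicity.

We now define a random variable $Y_{D,I}$ for every outcome, good or not. Let $A\subseteq\{0,\dots,\ell+1\}$ consist of the positions at distance at least $D/2$ and less than $2D$ from $I$. If $A$ contains $0$ or $\ell+1$, call $I$ a *boundary* block and call all steps *relevant*. Otherwise, call $\theta$ relevant if $v_a\in\bar K_\theta$ for some $a\in A$.

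Let $Y_{D,I}$ be the largest $k$ for which there are relevant steps $\theta_1<\dots<\theta_k$ and a monotone sequence of scattered positions $u_1,\dots,u_k\in I$ with $v_{u_i}\in\bar K_{\theta_i}$ for all $i$.

Suppose that, for a good outcome, $C$ values are charged to one triple. Their positions $a$ lie in $A$, so their steps are relevant. They have at least $C/(2\rho)$ distinct positions $u$, of which at least $C/(4\rho^2)$ are pairwise at distance at least $2\rho$. Choose one value $x$ for each of these. The corresponding steps are monotone, and each step occurs at most $w$ times. Therefore $Y_{D,I}\ge C/(4\rho^2w)$. Summing over all triples and taking expectations gives
$$\sum_{D,I}\mathbb E\,Y_{D,I}=\Omega(\ell). \tag{2}$$

*The opposite estimate.* Fix $D$ and $I$, and condition on the words at positions in $A$. This fixes the number $T$ of relevant steps. Since $D/2\ge L$, it does not affect the words in $I$. With $z=TDJ/n$, a union bound gives
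$$\Pr[Y_{D,I}\ge k]\le2\binom Tk\binom Dk\Big(\frac Jn\Big)^k\le\frac{2z^k}{(k!)^2}.$$
If $z\le1$, these bounds sum to at most $3z$. If $z>1$, the bound is at most $2\cdot4^{-k}$ for $k\ge2e\sqrt z$. In both cases the conditional expectation of $Y_{D,I}$ is at most $7\sqrt z$.

For a block that is not a boundary block, $|A|\le4D$, so $\mathbb E\,T\le4SDJ/n$. Jensen's inequality gives
$$\mathbb E\,Y_{D,I}=O(DJ\sqrt S/n)=O(DJ/d).$$
For a boundary block, $T=S$ and $D\le\ell+1$, so $\mathbb E\,Y_{D,I}=O(\ell\sqrt{J/d})$.

There are $O(\log\ell)$ values of $D$. Each has $O(\ell/D)$ blocks, of which $O(1)$ are boundary blocks. Hence
$$\sum_{D,I}\mathbb E\,Y_{D,I}=O\Big(\ell\log\ell\,\big(J/d+\sqrt{J/d}\big)\Big)=o(\ell).$$
This contradicts (2) for large $d$. ∎

**Proof of Theorem 2.** Suppose that $P$ is not local. Take $B$ and a fact of $P(B)$ with distinct constants $a,b$ that share no fact of $B$. Let $U$ be the union, over $i,j\le k$, of the copies of $B$ with $a,b$ renamed to fresh $a_i,b_j$. Then $|U|\le k|B|$ and $|P(U)|\ge k^2$. Every fact of $P(U)$ is the head of a rule in a correct plan, so $\mathrm{ac}_P(m)=\Omega(m^2)$.

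Suppose that $P$ is local. Choose $L\ge4$ with $4/(L+1)<\varepsilon$. By Lemmas 6 and 7, some instance of size $O(d^{L+1})$ needs acyclic plans of size $d^{2L-2}-O(d^{L+1})$ for a single fact. Given $m$, take $d=\Theta(m^{1/(L+1)})$ so that the instance has at most $m$ facts. The bound becomes $\Omega(m^{2-4/(L+1)})$, which exceeds $m^{2-\varepsilon}$ for large $m$. ∎

**Proof of Corollary 2.** A guarded program has $O(m)$ triggers and derived facts on $U$. So it terminates within $O(m)$ rounds on every subset of $U$. One copy of the triggers for each round gives an acyclic plan of size $O(m^2)$, or $O(m)$ if $P$ is bounded. The lower bound is Theorem 2. ∎

**Proof of Corollary 3.** If the stated condition holds, use a join tree of each disjunct as its decomposition. The subsets of the sets $\mathrm{adom}(e)$, for $e\in U$, then form a cover of size $O(m)$, and Lemma 2 applies. If $P$ has no finite TG, apply Theorem 2.

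Otherwise, take a disjunct $q$ that violates the condition. Form the graph that joins two variables when they occur together in an atom or in the head. A hypergraph is $\alpha$-acyclic exactly when it is conformal and chordal [6], so one of two cases applies.

- Some clique is contained in no atom. Let $Y$ be a minimal one, and put $j=|Y|$. Then $2\le j\le a+1$.
- There is a chordless cycle $Y$ of length at least four. Then $a\ge2$, unless the first case also applies. Put $j=3$.

Use the first case whenever it applies. In either case, every atom contains at most $j-1$ variables of $Y$, and every decomposition has a bag containing $j$ of them.

Replace each variable of $Y$ by $k$ constants and every other variable by one. Let $U$ be the union of the resulting $k^{|Y|}$ copies of $q$. Then $|U|=O(k^{j-1})$, and each copy is a demand.

By minimality of the rewriting, any head-preserving match of a disjunct in a copy is an isomorphism from $q$. So a cover contains, for each copy, a set of $j$ of its constants that replace variables of $Y$. Such a set lies in only $k^{|Y|-j}$ copies. Every cover therefore has at least $k^j$ members. Lemma 4 gives the exponent $j/(j-1)\ge1+1/a$, up to a polylogarithmic factor. ∎

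**Proof of Theorem 3.** The extensional predicates are $l$ and $r$. The program has the following rules, for all $e\in\{l,r\}$ and $V\in\{L,R\}$. Several heads abbreviate several rules.

1. $e(X,Y)\to D(X),\,D(Y)$, and $D(X)\to\exists N\,Z(N)$.
2. $Z(N)\wedge l(X,Y)\to L(Y,N)$, and $Z(N)\wedge r(X,Y)\to R(Y,N)$.
3. $V(X,N)\wedge e(X,Y)\wedge S(N,N')\to V(Y,N')$.
4. $Z(N)\wedge l(X,Y)\wedge r(X,Y')\to F(X,N)$.
5. $l(X,Y)\wedge r(X,Y')\wedge F(Y,N)\wedge F(Y',N)\wedge S(N,N')\to F(X,N')$.
6. $F(X,N)\to\exists N'\,S(N,N')$.
7. $L(X,N)\wedge R(X,N)\to\mathit{Err}$.
8. $\mathit{Err}\wedge Z(N)\wedge D(X)\to S(N,N),\,L(X,N),\,R(X,N),\,F(X,N)$.

*There is no finite TG.* Consider the complete binary tree of height $k$, with left edges $l$ and right edges $r$. Each vertex has a unique upward path, so $\mathit{Err}$ is never derived. The program entails an $S$-path of length $k$.

On this instance, every $S$-fact comes from rule 6. Its second argument is created at a deeper TG node than its first. So a finite TG produces $S$-paths of bounded length only, and fails for large $k$.

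*The plan.* Let $K=\lceil\log_2 2m\rceil$, and use nulls $\nu_0,\dots,\nu_K$. On auxiliary copies of the facts, evaluate rules 1–6 level by level. Use $\nu_0$ as the witness in rule 1, and $\nu_{i+1}$ as the witness for $\nu_i$ in rule 6 when $i<K$. Each level costs $O(m)$, since in rules 4 and 5 the variables $Y$ and $Y'$ can be eliminated separately.

Then apply rule 7, copy all results to the output, and apply rule 8 once. The plan is acyclic and has size $O(m\log m)$. Its output maps into every model of $(P,B)$ by a homomorphism fixing the constants. It remains to show that the output, together with $B$, contains a model.

If $\mathit{Err}$ is derived, take $B$, the $D$-facts, $\mathit{Err}$, and the facts whose only null is $\nu_0$. By rule 8, these form a model.

Suppose that $\mathit{Err}$ is not derived. If $F(x,\nu_i)$ is derived, then every word in $\{l,r\}^{i+1}$ labels a path from $x$. Suppose that paths for two different words end at the same constant $y$. Their suffixes, starting at a position where the words differ, give both $L(y,\nu_j)$ and $R(y,\nu_j)$ for some $j\le i$. This would derive $\mathit{Err}$.

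So $2^{i+1}\le|\mathrm{adom}(B)|\le2m$, and hence $i<K$. Rule 6 therefore needs no witness for $\nu_K$, and $B$ together with the output is a model. ∎
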